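# Stability of chance-constrained programs under nonconvex perturbations of limited complexity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 14P10, 03C64.

*Key words and phrases.* chance constraints, stability, random set mapping, semialgebraic sets, tubular neighbourhoods.

**Abstract**

Chance-constrained programs are known to be unstable under general nonconvex perturbations of the random set mapping. We show that, for measures with a density, stability under semialgebraic perturbations is governed by the product of their size $\delta$ and their degree $D$. For $D\delta\to0$ we give a constraint qualification for stability, which is also necessary if the original sets are semialgebraic. For convex original problems with an interior Slater point, such perturbations move the localized optimal value by $O(\sqrt{D\delta})$. For nondegenerate normal distributions and $m$ decision variables, the worst case has the exact order $m^{1/4}\sqrt{D\delta}$, and the dimension of the random vector does not enter the upper bound. The main tool is a dimension-free inequality: the $\delta$-neighbourhood of the zero set of a nonzero polynomial of degree $D$ has standard normal measure at most $4.1\,D\delta$. Finally, under the same constraint qualification, all closed families of perturbations in a structure on the real field are stable if and only if the structure does not contain the set of integers.

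## 1 Introduction

We consider the program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Here $g:\mathbb R^m\to\mathbb R$ is continuous, $X\subseteq\mathbb R^m$ is closed, $H:\mathbb R^m\rightrightarrows\mathbb R^s$ has a closed graph, $\mu$ is a probability measure on $\mathbb R^s$ and $p\in(0,1)$.

The stability theory of $(P)$ deals mostly with $p$ and $\mu$, see [14], [6] and, for a recent approach by relaxation, [15]. Henrion [5] extended it to $X$ and $H$. For convex original data, he obtained stability under arbitrary perturbations of $X$, but only under convex perturbations of the graph of $H$. His Example 9 removes many thin strips from a convex graph. The graphs converge, yet half of the probability is lost. He concluded that no reasonable assumptions would cover nonconvex perturbations of $H$. Such perturbations are common, however. They arise when a constraint function is replaced by a polynomial surrogate, or when small products of decisions and random variables enter a linear model.

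The aim of this paper is to locate the border between stability and instability for nonconvex perturbations. All four constraint data may vary simultaneously. Let $\delta$ be the size of a perturbation and $D$ the sum of the degrees of the polynomials describing the perturbed sets. Assume that $\mu$ has a density and that decisions are confined to a fixed ball. We prove the following.

- If $D\delta\to0$, then values and solutions are stable under a weak constraint qualification, without any convexity. For semialgebraic original sets this qualification is also necessary (Theorem 4). In the example of [5], $D\delta$ is of order one.
- For convex original problems with an interior Slater point, the optimal value moves by $O(\sqrt{D\delta})$, plus a term which is linear in the errors of probability. For nondegenerate normal and Student distributions, the bound has the order $m^{1/4}\sqrt{D\delta}$ and does not involve $s$ (Theorem 5). This order is attained in $m$, $D$ and $\delta$ simultaneously (Theorem 6).
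- Polynomials may be replaced by any modelling language (a structure on the real field) in which the set of integers cannot be described. Qualitative stability then persists for closed families of perturbations. In every other language it fails (Theorem 7).

The quantitative results rest on an estimate for tubes around real algebraic sets (Theorem 2). Such estimates go back to Wongkew [16] and to Yomdin, see [17]. They were made explicit in [3], [10] and [1], with constants growing in the dimension. They would suffice for Theorem 4 and, in fixed dimensions, for the exponent $1/2$. Kane [8] found a dimension-free bound for the Gaussian surface area, which concerns the limit $\delta\to0$. The derivative estimates of Kelley and Meka [9] lead to a dimension-free bound for positive $\delta$, but with a higher power of the degree. Theorem 2 holds for all $\delta$, is linear in the degree and is free of the dimension. To our knowledge it is new. Its proof combines Kane's averaging over rotations with a lemma on polynomials in two variables.

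## 2 Notation and basic assumptions

### 2.1 Data and localized problems

We write $B(x,\tau)$ for closed Euclidean balls, $\operatorname{bd}$ for the boundary, $\gamma_N$ for the standard normal distribution on $\mathbb R^N$ and $Z(P)$ for the real zero set of a polynomial $P$. The sections of $T\subseteq\mathbb R^m\times\mathbb R^s$ are $T_x=\{z\mid (x,z)\in T\}$.

As in [5], we localize the problem. Fix a closed ball $Q\subseteq\mathbb R^m$ and put

$$\Phi=\{x\in X\cap Q\mid\mu(H(x))\ge p\},\qquad \varphi=\inf_\Phi g,\qquad \Psi=\{x\in\Phi\mid g(x)=\varphi\}.$$

Perturbed data $(\nu,G,Y,q)$ are of the same kind as $(\mu,H,X,p)$. In particular, $Y$ and $\operatorname{Gph}G$ are closed. The associated objects are denoted by $\tilde\Phi,\tilde\varphi,\tilde\Psi$, or by $\Phi_n,\varphi_n,\Psi_n$ for a sequence. All these constraint sets are compact, because $\nu(G(\cdot))$ is upper semicontinuous. We call $(P)$ *stable* along a sequence of perturbations if $\varphi_n\to\varphi$ and every cluster point of points $x_n\in\Psi_n$ lies in $\Psi$.

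We write $(\mu,H,X,p)\in\mathcal D^c$ if $X$ and $\operatorname{Gph}H$ are convex and $\mu$ is $r$-concave for some $r<0$ in the sense of Borell [2]. This means that

$$\mu((1-\lambda)A+\lambda A')\ge\big((1-\lambda)\mu(A)^r+\lambda\mu(A')^r\big)^{1/r}\tag{1}$$

for all $\lambda\in[0,1]$ and all closed sets $A,A'$ of positive measure.

### 2.2 Size and degree of a perturbation

Let $\delta>0$ and $\beta\ge0$. We call $(\nu,G,Y,q)$ a *$(\delta,\beta)$-perturbation* if there are a Borel set $\Omega\subseteq\mathbb R^s$ and jointly defined random vectors $\xi\sim\mu$, $\xi'\sim\nu$ such that

$$
\begin{aligned}
|d(x,Y)-d(x,X)|&\le\delta &&\forall x\in Q,\\
|d(w,\operatorname{Gph}G)-d(w,\operatorname{Gph}H)|&\le\delta &&\forall w\in Q\times\Omega,\\
|q-p|+\mathbb P(\xi\notin\Omega\ \text{ or }\ \|\xi-\xi'\|>\delta)&\le\beta .
\end{aligned}\tag{2}
$$

Thus $\delta$ measures errors in space and $\beta$ measures errors in probability. A sequence of $(\delta_n,\beta_n)$-perturbations is *convergent* if $\delta_n,\beta_n\to0$.

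This covers the convergence used in [5] whenever $X$ and $\operatorname{Gph}H$ are nonempty. Indeed, Painlevé–Kuratowski convergence amounts to locally uniform convergence of distance functions, and weak convergence $\nu_n\to\mu$ provides the couplings. For $\Omega$ one takes slowly growing balls.

A perturbation has *degree at most* $D\ge1$ if membership in $\operatorname{Gph}G$ and in $Y\times\mathbb R^s$ is decided by the signs of finitely many nonzero polynomials in $(x,z)$ whose degrees sum to at most $D$. Arbitrary unions and intersections are allowed. The original sets need not be semialgebraic.

The *critical layer* of a $(\delta,\beta)$-perturbation is

$$T=\{w\in\mathbb R^{m+s}\mid d(w,\ \operatorname{bd}\operatorname{Gph}G\cup\operatorname{bd}(Y\times\mathbb R^s))\le\delta\}.$$

If the degree is at most $D$, then both boundaries lie in the zero set of the product $P$ of the describing polynomials. Hence

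$$T\subseteq\{w\mid d(w,Z(P))\le\delta\},\qquad P\ne0,\quad\deg P\le D.\tag{3}$$

## 3 Stability of Solutions and Optimal Values

Our starting point is that, apart from the amount $\beta$, probability can be lost only in the critical layer.

**Proposition 1** *For a $(\delta,\beta)$-perturbation the following statements hold.*

*1. If $x\in X\cap Q$ and $\mu(H(x))\ge p+\beta+\mu(T_x)$, then $x\in\tilde\Phi$.*

*2. If $x\in\tilde\Phi$, then $d(x,X)\le\delta$ and $\mu(\{z\mid d((x,z),\operatorname{Gph}H)\le2\delta\})\ge p-\beta$.*

**Proof.** A ball which meets a set but misses its boundary is contained in that set. Denote by $\mathcal E$ the event that $\xi\in\Omega$ and $\|\xi-\xi'\|\le\delta$.

In 1. we have $\mu(T_x)<1$. So $(x,z)\notin T$ for some $z$, and $B(x,\delta)$ misses $\operatorname{bd}Y$. By (2) this ball meets $Y$, whence $x\in Y$. In the same way, $B((x,z),\delta)\subseteq\operatorname{Gph}G$ for all $z\in(H(x)\cap\Omega)\setminus T_x$. On $\mathcal E$, therefore, $\xi\in H(x)\setminus T_x$ implies $\xi'\in G(x)$. It follows that

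$$\nu(G(x))\ge\mu(H(x))-\mu(T_x)-(1-\mathbb P(\mathcal E))\ge p+|q-p|\ge q.$$

In 2. the first claim is contained in (2). On $\mathcal E$, the relation $\xi'\in G(x)$ implies $d((x,\xi),\operatorname{Gph}G)\le\delta$, and hence $d((x,\xi),\operatorname{Gph}H)\le2\delta$. The last event thus has probability at least $q-(1-\mathbb P(\mathcal E))\ge p-\beta$. ■

### 3.1 The normal measure of tubes

**Theorem 2** *Let $P\neq0$ be a real polynomial of degree at most $D$ on $\mathbb R^N$. Then, for all $\delta>0$,*

$$\gamma_N(\{w\mid d(w,Z(P))\le\delta\})\le\frac{32}{\pi\sqrt{2\pi}}\,D\delta\le4.1\,D\delta .$$

No regularity of $Z(P)$ is required. The example of $D$ parallel hyperplanes at mutual distance $2\delta$ near the origin shows that, for $D\delta\le1$, only the numerical constant can be improved.

**Proof.** We may assume that $D\ge1$ and $\delta<1/4$, as the claim is trivial otherwise. Put $\tau=4\delta/\sqrt{2\pi}<1$. For $w,y\in\mathbb R^N$,

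$$f_{w,y}(\zeta)=\zeta^D\,P\Big(\frac{\zeta+\zeta^{-1}}2\,w+\frac{\zeta-\zeta^{-1}}{2i}\,y\Big)$$

is a complex polynomial of degree at most $2D$ with $f_{w,y}(1)=P(w)$. Let $A$ be the set of pairs $(w,y)$ for which $f_{w,y}$ is not identically zero and has a root $\zeta\ne0$ with $|\arg\zeta|\le2\tau$. This set is semialgebraic, hence measurable. We estimate $\gamma_{2N}(A)$ from both sides.

The rotation

$$(w_\theta,y_\theta)=(w\cos\theta+y\sin\theta,\ -w\sin\theta+y\cos\theta)$$

preserves $\gamma_{2N}$, and $f_{w_\theta,y_\theta}(\zeta)=e^{-iD\theta}f_{w,y}(e^{i\theta}\zeta)$. Consequently, $(w_\theta,y_\theta)\in A$ forces $\theta$ to lie within $2\tau$, modulo $2\pi$, of the argument of one of at most $2D$ roots. For fixed $(w,y)$, these $\theta\in[0,2\pi)$ have measure at most $8D\tau$. Fubini's theorem gives

$$\gamma_{2N}(A)\le 4D\tau/\pi.\tag{4}$$

Now fix $w$ with $P(w)\ne0$ and $d(w,Z(P))\le\delta$. Then $P(w+ae)=0$ for some unit vector $e$ and some $a\in(0,\delta]$. Write $y=y'+te$ with $y'\perp e$, and fix $y'$. The function

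$$R(\lambda,b)=(1+\lambda^2)^D\,P\Big(\frac{(1-\lambda^2)w+2\lambda y'+2be}{1+\lambda^2}\Big)$$

is a polynomial in $(\lambda,b)$ with $R(0,0)=P(w)\ne0$ and $R(0,a/2)=0$. By Lemma 8 in the appendix, $\lambda\mapsto R(\lambda,\lambda t)$ has a complex root with $|\lambda|<\tau$ for all real $t$ outside a set of Lebesgue measure at most $2\delta/\tau=\sqrt{2\pi}/2$. This exceptional set has $\gamma_1$-measure at most $1/2$.

Given such a root $\lambda$, put

$$\zeta=\frac{1+i\lambda}{1-i\lambda}=\frac{1-|\lambda|^2+2i\operatorname{Re}\lambda}{|1-i\lambda|^2}.$$

Then $0=R(\lambda,\lambda t)=(1+\lambda^2)^D\zeta^{-D}f_{w,y}(\zeta)$, and

$$|\arg\zeta|\le\arctan\frac{2\tau}{1-\tau^2}=2\arctan\tau\le2\tau .$$

Thus $(w,y)\in A$. Under $\gamma_N$, the coordinate $t$ is standard normal and independent of $y'$. Hence $\gamma_N(\{y\mid (w,y)\in A\})\ge1/2$.

Since $Z(P)$ is a null set, integration over $w$ shows that the tube has measure at most $2\gamma_{2N}(A)$. By (4), this is at most $8D\tau/\pi$, as asserted. ■

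We note a consequence outside stochastic programming. If $P$ is homogeneous and $a$ is uniformly distributed on the unit sphere of $\mathbb R^N$, then

$$\mathbb P(d(a,Z(P))\le\varepsilon)\le12\,D\sqrt N\,\varepsilon.$$

Indeed, the length of a standard normal vector is independent of its direction, and it is at most $\sqrt{2N}$ with probability at least $1/2$. The corresponding tail bound for conic condition numbers in [3], which also covers spherical caps, has the order $DN\varepsilon$.

To pass to other measures, we consider normal mixtures $\mu'=\int\mathcal N(a,\Sigma)\,\Pi(da,d\Sigma)$ with positive definite $\Sigma$. For $u>0$ define

$$\omega(u)=\inf_{\Pi}\Big\{\sup_{A\text{ Borel}}|\mu(A)-\mu'(A)|+9u\int\lambda_{\min}(\Sigma)^{-1/2}\,d\Pi\Big\}.$$

By Lemma 9 in the appendix, $\omega(u)=O(\sqrt u)$ for every $r$-concave $\mu$ with a density. Moreover, $\omega(u)\le9u/\sigma$ if $\mu$ is a normal or Student distribution whose scale matrix has smallest eigenvalue $\sigma^2>0$.

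**Lemma 3** *Let $T$ be the critical layer of a $(\delta,\beta)$-perturbation of degree at most $D$. Then every ball $B(x^0,\tau)\subseteq\mathbb R^m$ contains a point $x$ with*

$$\mu(T_x)\le12\sqrt m\,D\delta/\tau+\omega(D\delta).$$

**Proof.** Let $x$ be distributed according to $\mathcal N(x^0,\frac{\tau^2}{2m}I)$. By Markov's inequality, $x\in B(x^0,\tau)$ with probability at least $1/2$. For a normal distribution $\mathcal N(a,\Sigma)$ on $\mathbb R^s$, the affine bijection

$$(x,z)\mapsto\big(\sqrt{2m}\,(x-x^0)/\tau,\ \Sigma^{-1/2}(z-a)\big)$$

takes the product distribution to $\gamma_{m+s}$. It preserves degrees, and its Lipschitz constant is at most $\sqrt{2m}/\tau+\lambda_{\min}(\Sigma)^{-1/2}$. We apply (3) and Theorem 2, integrate with respect to $\Pi$ and condition on the ball. This yields

$$\mathbb E\big[\mu'(T_x)\,\big|\,x\in B(x^0,\tau)\big]\le8.2\,D\delta\Big(\frac{\sqrt{2m}}\tau+\int\lambda_{\min}(\Sigma)^{-1/2}d\Pi\Big).$$

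Some point of the ball satisfies the same bound. Since $8.2\sqrt2<12$, the claim follows by choosing $\Pi$ sufficiently close to optimal in the definition of $\omega(D\delta)$. ■

### 3.2 Stability with respect to semialgebraic perturbations

Let $\Phi^\circ$ be the set of points all of whose neighbourhoods meet

$$\{x\in X\cap Q\mid\mu(H(x))>p\}$$

in a set of positive Lebesgue measure. It is a closed subset of $\Phi$. The next result needs no convexity.

**Theorem 4** *In problem $(P)$ assume that:*

*1. $\mu$ has a density and $\Phi\ne\emptyset$.*

*2. $\Psi\cap\Phi^\circ\neq\emptyset$.*

*Then, $(P)$ is stable along every convergent sequence of $(\delta_n,\beta_n)$-perturbations of degrees at most $D_n$ with $D_n\delta_n\to0$.*

*Conversely, let $X$ and $\operatorname{Gph}H$ be semialgebraic, and suppose that 1. holds but 2. fails. Then there is a convergent sequence of perturbations of bounded degree with $\nu_n=\mu$ and $\liminf_n\varphi_n>\varphi$.*

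**Proof.** By (3) and Theorem 2, the critical layers satisfy

$$\gamma_{m+s}(T_n)\to0.\tag{5}$$

The degrees enter the first part of the proof only through (5).

Let $V$ be an open neighbourhood of some $\bar x\in\Psi\cap\Phi^\circ$. For some $\eta>0$, the set

$$E=\{x\in X\cap Q\cap V\mid\mu(H(x))\ge p+\eta\}$$

has positive Lebesgue measure. The product of the uniform distribution on $E$ with $\mu$ is absolutely continuous with respect to $\gamma_{m+s}$. By (5) and Fubini's theorem, there are $x_n\in E$ with $\mu((T_n)_{x_n})\to0$. Proposition 1 gives $x_n\in\Phi_n$ for large $n$. As $V$ was arbitrary, $\limsup_n\varphi_n\le\varphi$. In particular, $\Psi_n\ne\emptyset$ for large $n$.

Next let $x_n\in\Psi_n$ converge to $x$ along a subsequence. The second part of Proposition 1 shows that $x\in X\cap Q$ and that

$$\mu(\{z\mid d((x,z),\operatorname{Gph}H)\le\eta\})\ge p\qquad\forall\eta>0.$$

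Letting $\eta\downarrow0$, we get $x\in\Phi$. Thus $\varphi\le g(x)\le\limsup_n\varphi_n\le\varphi$. Since $Q$ is compact, stability follows.

For the converse, regard each nonzero polynomial describing $\operatorname{Gph}H$ as a polynomial in $z$, and select one of its nonzero coefficients, which is a polynomial in $x$. Let $P_0$ be the product of these coefficients and of nonzero polynomials describing $X$ and $Q$. Put $Z_0=Z(P_0)$.

Outside $Z_0$, membership in $X\cap Q$ is locally constant. Also $\mu(H(\cdot))$ is continuous there. Indeed, for $x\notin Z_0$ and almost all $z$, none of the polynomials describing $\operatorname{Gph}H$ vanishes at $(x,z)$, and dominated convergence applies. Consequently,

$$x\in(X\cap Q)\setminus Z_0,\quad\mu(H(x))>p\quad\Longrightarrow\quad x\in\Phi^\circ.\tag{6}$$

For $e\in\mathbb R^m$ and $\eta>0$ define

$$
\begin{aligned}
Y&=\{x\in X\cup((X\cap Z_0)+e)\mid P_0(x)^2\ge\eta\},\\
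\operatorname{Gph}G&=\{(x,z)\in\operatorname{Gph}H\mid P_0(x-e)^2\ge\eta\}.
\end{aligned}
$$

These sets are closed, and their degree is bounded independently of $e$ and $\eta$. Choose countable dense subsets $\{(x^i,z^i)\}$ of $\operatorname{Gph}H$ and $\{y^i\}$ of $X\cap Z_0$. Almost every $e$ satisfies $P_0(x^i-e)\ne0$ and $P_0(y^i+e)\neq0$ for all $i$.

For such $e$ and $\eta\downarrow0$, the sets $\operatorname{Gph}G$ increase to a dense subset of $\operatorname{Gph}H$. The sets $Y$ increase to a set whose Hausdorff distance from $X$ is at most $\|e\|$. The distance functions converge uniformly on compact sets. Thus suitable $e_n\to0$ and $\eta_n\downarrow0$, together with $\nu_n=\mu$ and levels $q_n>p$ tending to $p$, give a convergent sequence of perturbations.

If $x\in\Phi_n$, then $G_n(x)\ne\emptyset$, so $x\notin Z_0+e_n$. From $x\in Y_n$ we then get $x\in X\setminus Z_0$. Also $\mu(H(x))\ge q_n>p$. By (6), $\Phi_n\subseteq\Phi^\circ$. The compact set $\Phi^\circ\subseteq\Phi$ misses $\Psi$, so $\varphi_n\ge\inf_{\Phi^\circ}g>\varphi$. ■

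The constraint qualification which suffices for convex perturbations does not suffice here.

**Example 1** *Let $m=2$, $s=1$, $g(x)=x_1$, $X=\mathbb R\times\{0\}$, $Q=B(0,2)$, $H(x)=(-\infty,x_1]$, $\mu=\gamma_1$ and $p=1/2$. All assumptions of Theorem 8 in [5] hold, but $\Phi^\circ=\emptyset$. The graphs $\operatorname{Gph}H\cap\{x_2^2\ge n^{-2}\}$ have bounded degree and converge to $\operatorname{Gph}H$. All perturbed problems are infeasible.*

The next example explains why the same $\delta$ has to control the sets and the measure in (2).

**Example 2** *Let $m=s=1$, $g(x)=x$, $X=\mathbb R$, $Q=[-2,2]$, $H(x)=(-\infty,x]$, $\mu=\gamma_1$ and $p=1/2$. Assumptions 1. and 2. of Theorem 4 hold. Let $\nu_n\to\mu$ weakly, where $\nu_n$ is supported by $n$ points $a_j$. Obtain $G_n$ by removing the strips $|z-a_j|<n^{-3}$ from $\operatorname{Gph}H$. The degree is at most $2n+1$ and the Hausdorff distance of the graphs is at most $2n^{-2}$, so their product tends to zero. Nevertheless $\nu_n(G_n(x))=0$ for all $x$.*

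### 3.3 The exact rate for convex original data

We now combine the interiority conditions of Lemma 7 and Theorem 8 in [5]:

$$\text{there is some }\hat x\in\operatorname{int}(X\cap Q)\cap\operatorname{int}\operatorname{dom}H\text{ with }\mu(H(\hat x))>p.\tag{7}$$

Suppose that the data belong to $\mathcal D^c$ and that $\mu$ has a density. Then (7) provides some $\rho>0$ and a closed convex set $K\subseteq\mathbb R^s$ with

$$B(\hat x,\rho)\subseteq X\cap Q,\qquad(\{\hat x\}\times K)+B(0,\rho)\subseteq\operatorname{Gph}H,\qquad\mu(K)>p.\tag{8}$$

Indeed, $\operatorname{bd}H(\hat x)$ is a null set, so some compact convex $K\subseteq\operatorname{int}H(\hat x)$ has $\mu(K)>p$. By [13], Th. 6.8, the compact set $\{\hat x\}\times K$ lies in $\operatorname{int}\operatorname{Gph}H$.

Fix any $\rho$ and $K$ satisfying (8). With $r$ from (1), put

$$\kappa=\min\Big\{p,\ \frac p{2|r|}\Big(1-\Big(\frac{\mu(K)}p\Big)^r\Big)\Big\},\qquad L=\max_{B(\hat x,\rho)}g-\varphi .$$

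**Theorem 5** *In problem $(P)$ assume that:*

*1. $(\mu,H,X,p)\in\mathcal D^c$, $\mu$ has a density and $g$ is convex.*

*2. Condition (7) holds.*

*For a $(\delta,\beta)$-perturbation of degree at most $D$, put*

$$t=\sqrt{\frac{12\sqrt m\,D\delta}{\kappa\rho}}+\frac{\beta+\omega(D\delta)}\kappa,\qquad\theta=\frac{2\delta}\rho+\frac\beta\kappa ,$$

*and suppose that $t\le1$ and $\theta\le1/2$. Then, the perturbed problem is feasible and*

$$-2L\theta\le\tilde\varphi-\varphi\le Lt.\tag{9}$$

*3. In addition, there are $c>0$ and $k\ge1$ with $g(x)\ge\varphi+c\,d(x,\Psi)^k$ for all $x\in\Phi$.*

*Then, every $\tilde x\in\tilde\Psi$ satisfies*

$$d(\tilde x,\Psi)\le\theta\operatorname{diam}Q+\big(L(t+\theta)/c\big)^{1/k}.$$

In view of Lemma 9, estimate (9) gives $|\tilde\varphi-\varphi|=O(\sqrt{D\delta}+\beta)$ for every measure admitted in 1. For nondegenerate normal and Student distributions it gives

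$$|\tilde\varphi-\varphi|\le CL\big(m^{1/4}\sqrt{D\delta}+\beta\big)\tag{10}$$

whenever the bracket is at most $1/C$. Here $C$ depends only on $\rho$, $\kappa$ and $\sigma$, so the dimension $s$ does not occur.

**Proof.** Let $A$ be closed with $\mu(A)\ge a$, where $a\in[p/2,p]$. The function

$$\lambda\mapsto((1-\lambda)a^r+\lambda\mu(K)^r)^{1/r}$$

is convex. Its derivative at zero is $a(1-(\mu(K)/a)^r)/|r|\ge\kappa$. Hence (1) yields

$$\mu((1-\lambda)A+\lambda K)\ge a+\kappa\lambda\qquad\forall\lambda\in[0,1].\tag{11}$$

Take $\bar x\in\Psi$ and consider the ball $(1-t)\bar x+tB(\hat x,\rho)\subseteq X\cap Q$, which has radius $t\rho$. By convexity and (8), each of its points $x$ satisfies

$$g(x)\le\varphi+Lt,\qquad H(x)\supseteq(1-t)H(\bar x)+tK.$$

By (11), $\mu(H(x))\ge p+\kappa t$ on this ball. Lemma 3 and the choice of $t$ provide a point $x$ of the ball with

$$\mu(T_x)\le\frac{12\sqrt m\,D\delta}{t\rho}+\omega(D\delta)\le\kappa t-\beta.$$

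According to Proposition 1, $x\in\tilde\Phi$. This proves the upper estimate in (9).

Now let $x\in\tilde\Phi$ be arbitrary and put $x'=(1-\theta)x+\theta\hat x\in Q$. By Proposition 1, the closed set

$$A=\{z\mid d((x,z),\operatorname{Gph}H)\le2\delta\}$$

has measure at least $p-\beta$. Note that $\beta\le\kappa\theta\le p/2$.

Let $z\in A$ and $\hat z\in K$. Write $(x,z)=w+e$ with $w\in\operatorname{Gph}H$ and $\|e\|\le2\delta\le\theta\rho$. By (8),

$$(1-\theta)(x,z)+\theta(\hat x,\hat z)=(1-\theta)w+\theta\Big((\hat x,\hat z)+\frac{1-\theta}\theta e\Big)\in\operatorname{Gph}H.$$

Thus $H(x')\supseteq(1-\theta)A+\theta K$, and (11) gives $\mu(H(x'))\ge p-\beta+\kappa\theta\ge p$. The same decomposition, applied to $d(x,X)\le\delta$, shows that $x'\in X$. Therefore $x'\in\Phi$ and

$$\varphi\le g(x')\le(1-\theta)g(x)+\theta(\varphi+L).\tag{12}$$

Since $\theta\le1/2$, we get $g(x)\ge\varphi-2L\theta$, which completes the proof of (9).

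Finally, for $x=\tilde x\in\tilde\Psi$, relations (9) and (12) give $g(x')\le\varphi+L(t+\theta)$. The last assertion follows from assumption 3. and from $\|\tilde x-x'\|\le\theta\operatorname{diam}Q$. ■

The square root in (10) has a simple geometric source. Suppose that a thin wall is removed from the graph, and that this wall is almost parallel to the $z$-space. Then one must either move $x$ past the wall or accept a large loss of probability. The next result shows that the balance of these two costs is exactly the one in (10), even for a single linear inequality.

**Theorem 6** *For $m\ge1$, let $s=m+2$, $\mu=\gamma_s$, $p=1/2$, $X=\mathbb R^m$, $Q=B(0,2)$, $g(x)=\|x\|$ and $H(x)=\{z\mid z_1\le x_1\}$. Then assumptions 1. and 2. of Theorem 5 hold with $\rho,\kappa,L,\sigma$ independent of $m$.*

*For all $D\ge7$ and $\delta>0$, there is a $(\delta,0)$-perturbation of degree at most $D$, affecting $H$ only, such that*

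$$\tilde\varphi-\varphi\ge c_0\min\{1,\ m^{1/4}\sqrt{D\delta}\},$$

*where $c_0>0$ is an absolute constant.*

**Proof.** We have $\varphi=0$, and (1) holds with $r=-1$ because $\gamma_s$ is log-concave. In (8) take $\hat x=(1,0,\dots,0)$, $\rho=1/4$ and $K=\{z\mid z_1\le1/2\}$. This proves the first claim.

Write $z=(z_1,v,u)\in\mathbb R\times\mathbb R\times\mathbb R^m$ and put

$$J=\Big\lfloor\frac{D-3}4\Big\rfloor\ge\frac D{10},\qquad\eta=\frac{\delta\sqrt m}3,\qquad c_1=\frac{2e^{-8}}{5\sqrt{2\pi}},\qquad\tau=\sqrt{c_1J\eta}.$$

If $\tau>c_1/2$, we decrease $\delta$ until $\tau=c_1/2$. It therefore suffices to construct a perturbation with $\tilde\varphi\ge\tau$ when $\tau\le c_1/2$.

In this case $J\eta\le\tau/2$. So the open intervals $I_j$ with centres $j\tau/J$ and length $2\eta$, $j=1,\dots,J$, are disjoint subsets of $(0,2\tau)$. Define

$$S=\Big\{(x,z)\ \Big|\ \|u\|^2>\frac m4,\ \ \langle x,u\rangle+\tau v\in\bigcup_jI_j\Big\},\qquad\operatorname{Gph}G=\operatorname{Gph}H\setminus S.$$

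This graph is closed and has degree at most $4J+3\le D$.

Given a point of $\operatorname{Gph}H\cap S$, move $x$ parallel to $u$ until $\langle x,u\rangle+\tau v$ reaches the nearest endpoint of its interval. The length of this move is at most $\eta/\|u\|\le2\delta/3$. After lowering $z_1$ by the same amount, we arrive in $\operatorname{Gph}G$. Hence the Hausdorff distance of the graphs is at most $2\sqrt2\,\delta/3<\delta$.

Let $\|x\|\le\tau$. Chernoff's bound gives

$$\mathbb P(\|u\|^2\le m/4)\le(e^{3/4}/4)^{m/2}<3/4,$$

and $\mathbb P(|\langle x,u\rangle|>2\tau)<1/20$. With probability at least $1/5$, neither event occurs. For such $u$, the values $v$ with $(x,z)\in S$ form a subset of $[-4,4]$ of length $2J\eta/\tau$. Therefore $\mu(S_x)\ge c_1J\eta/\tau=\tau$.

The set $S$ does not involve $z_1$. By independence,

$$\mu(G(x))\le\tfrac12(1+\tau)(1-\tau)<p .$$

Thus no point with $\|x\|\le\tau$ is feasible, and $\tilde\varphi\ge\tau$. ■

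Taking $D_n\to\infty$ and $\delta_n=\varepsilon/D_n$, we see that the condition $D_n\delta_n\to0$ in Theorem 4 cannot be weakened to $D_n\delta_n\le\varepsilon$, however small $\varepsilon>0$ is. The Hölder exponent $1/(2k)$ for solutions cannot be improved either.

**Example 3** *Let $m=2$, $s=3$ and $g(x)=x_1+|x_2|^k$ with $k\ge1$, and let the remaining data be as in Theorem 6. Then $\Psi=\{0\}$ and assumption 3. of Theorem 5 holds. Take $S$ and $\tau$ from the preceding proof for the single decision variable $x_1$. Put $b=(\tau/2)^{1/k}$ and remove only $S\cap\{x_2^2<b^2\}$ from $\operatorname{Gph}H$. This raises the degree by two.*

*Feasible points with $|x_2|<b$ have $x_1>\tau$, whereas the constraint is unchanged for $|x_2|\ge b$. Hence $\tilde\Psi=\{(0,\pm b)\}$. For small $D\delta$, the distance $b$ has the order $(D\delta)^{1/(2k)}$.*

### 3.4 Stability beyond polynomials

Perturbed models may also involve exponentials or other functions. A modelling language can be formalized as a *structure* $\mathfrak S$. This is a collection of subsets of the spaces $\mathbb R^N$ which contains all semialgebraic sets and is closed under finite unions, complements, products and projections. Every set described by a first order formula in sets from $\mathfrak S$ again belongs to $\mathfrak S$. The structure is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals, see [4].

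A *closed family* in $\mathfrak S$ consists of the sections $A_t$, $t\in\mathbb R^l$, of one closed set $A\subseteq\mathbb R^l\times\mathbb R^N$ from $\mathfrak S$.

The following theorem shows that, among languages, the periodic pattern behind Example 9 of [5] is the only obstacle to stability.

**Theorem 7** *For a structure $\mathfrak S$, the following statements are equivalent:*

*1. $\mathbb Z\notin\mathfrak S$.*

*2. Every problem $(P)$ satisfying assumptions 1. and 2. of Theorem 4 is stable along every convergent sequence of perturbations for which the sets $\operatorname{Gph}G_n$ belong to one closed family in $\mathfrak S$ and the sets $Y_n$ to another.*

**Proof.** If $\mathbb Z\in\mathfrak S$, then $\{(n,x,z)\mid n\in\mathbb N,\ z\le x,\ nz\in\mathbb Z\}$ is a closed set in $\mathfrak S$. Its sections converge to the graph of $H$ in Example 2, and they make that problem infeasible. So 2. implies 1.

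Now let $\mathbb Z\notin\mathfrak S$. By the proof of Theorem 4, it suffices to verify (5). This follows once we know that, for every closed family $(A_t)$ in $\mathfrak S$ and every cube $W\subseteq\mathbb R^N$,

$$\sup_t\ \operatorname{vol}\big((W\cap\operatorname{bd}A_t)+B(0,\delta)\big)\to0\qquad(\delta\to0).\tag{13}$$

For $a=(t,y,\tau)\in\mathbb R^l\times\mathbb R^N\times(0,\infty)$ put $A^a=(A_t-y)/\tau$. For $\eta\in(0,1]$, let $M_\eta$ be the set of parameters $a$ with the following two properties:

- every closed ball of radius $\eta$ with centre in $B(0,1)$ meets $A^a$;
- every open ball of radius $\eta$ with centre in $B(0,1)$ meets the complement of $A^a$.

We claim that $M_\eta=\emptyset$ for some $\eta$. Suppose the contrary.

Since $A$ is closed and $B(0,1)$ is compact, the first property is a closed condition on $a$ and the second is an open one. So $M_\eta$ is locally closed. Consequently, the function

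$$a\mapsto\|a\|+1/d(a,\operatorname{cl}M_\eta\setminus M_\eta),\qquad\text{with }1/\infty=0,$$

attains its minimum over $M_\eta$ on a nonempty compact set. Let $a(\eta)$ be the lexicographically smallest minimizer, and put $E_\eta=\operatorname{bd}A^{a(\eta)}$. Each $E_\eta$ is closed and nowhere dense, and each point of $B(0,1)$ lies within distance $\eta$ of it. The set

$$E=\{(\eta,w)\mid \eta\in(0,1],\ w\in E_\eta\}$$

belongs to every structure containing $A$. We distinguish two cases and use Theorem 10 of the appendix.

Assume first that all open subsets of $\mathbb R$ in $\mathfrak S$ have finitely many components. By Theorem 10 (1.), $E$ belongs to an o-minimal structure. It has empty interior, so $\dim E\le N$. But $\operatorname{cl}E\setminus E$ contains $\{0\}\times B(0,1)$, which has dimension $N$. This contradicts Theorem 10 (2.).

Otherwise, after a semialgebraic change of variable, $\mathfrak S$ contains an open subset of $(0,1)$ with infinitely many components. The set $\Lambda$ of their lengths belongs to $\mathfrak S$, is infinite and accumulates only at zero. Hence

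$$\{(1/\eta,w)\mid\eta\in\Lambda,\ w\in E_\eta\}$$

is a closed set in $\mathfrak S$. Its projection $\bigcup_{\eta\in\Lambda}E_\eta$ has empty interior by Baire's theorem, so its topological dimension is less than $N$. Its closure contains a ball, so its Assouad dimension is $N$. This contradicts Theorem 10 (3.), and the claim is proved.

Fix $\eta$ with $M_\eta=\emptyset$. For all $t$, every ball $B(y,\tau)$ then contains the centre of an open ball of radius $\eta\tau$ which misses $\operatorname{bd}A_t$. Fix an integer $J>4\sqrt N/\eta$. Given a cube, apply this to the concentric ball whose radius is a quarter of the side length. It follows that one of the $J^N$ congruent subcubes misses $\operatorname{bd}A_t$.

Let $\ell$ be the side length of $W$. By iteration, $W\cap\operatorname{bd}A_t$ is covered by $(J^N-1)^j$ cubes of side length $\ell J^{-j}$. For $\delta\le\ell J^{-j}$, the volume in (13) is therefore at most $(3\ell)^N(1-J^{-N})^j$. This proves (13). ■

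## 4 Appendix

The first lemma converts a single zero near the origin into nearby complex zeros on many lines through the origin. Its bound does not depend on the degree, which is what makes Theorem 2 linear in $D$. We use Pólya's inequality [12]: if $f$ is a monic complex polynomial of degree $k\ge1$ and $c>0$, then $\{t\in\mathbb R\mid|f(t)|\le c\}$ has Lebesgue measure at most $4c^{1/k}$.

**Lemma 8** *Let $R$ be a complex polynomial in two variables with $R(0,0)\ne0$ and $R(0,b_0)=0$, and let $\tau>0$. Let $E$ be the set of real $t$ for which $\lambda\mapsto R(\lambda,\lambda t)$ has no complex root with $|\lambda|<\tau$. Then $E$ has Lebesgue measure at most $4|b_0|/\tau$.*

**Proof.** Normalize $R(0,0)=1$ and let $M$ be the total degree of $R$. Write

$$R(\lambda,\lambda t)=1+\sum_{l=1}^Mc_l(t)\lambda^l=\prod_{j=1}^M(1-a_j(t)\lambda),$$

$$R(0,b)=1+\sum_{l=1}^Mc_l^*b^l=\prod_{j=1}^M(1-a_j^*b),$$

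where some of the $a_j(t)$ and $a_j^*$ may vanish. Each $c_l$ is a polynomial of degree at most $l$, and its coefficient of $t^l$ is $c_l^*$.

By Newton's identities, $S_k(t)=\sum_ja_j(t)^k$ is a universal linear combination of products $c_{l_1}(t)\cdots c_{l_i}(t)$ with $l_1+\dots+l_i=k$. Hence $S_k$ is a polynomial of degree at most $k$, and its coefficient of $t^k$ is $S_k^*=\sum_j(a_j^*)^k$.

For $t\in E$ we have $|a_j(t)|\le1/\tau$ for all $j$, so $|S_k(t)|\le M\tau^{-k}$. Whenever $S_k^*\ne0$, Pólya's inequality for $S_k/S_k^*$ gives

$$\operatorname{vol}E\le\frac4\tau\Big(\frac M{|S_k^*|}\Big)^{1/k}.$$

The power series $\sum_{k\ge0}S_k^*b^k$ represents the function $\sum_j(1-a_j^*b)^{-1}$, which has a pole at $b_0$. Therefore $\limsup_k|S_k^*|^{1/k}\ge1/|b_0|$. The assertion follows by letting $k\to\infty$ along a suitable subsequence. ■

**Lemma 9** *If $\mu$ is a normal or Student distribution whose scale matrix has smallest eigenvalue $\sigma^2>0$, then $\omega(u)\le9u/\sigma$. If $\mu$ is $r$-concave with $r<0$ and has a density, then $\omega(u)\le C_\mu\sqrt u$ for some constant $C_\mu$.*

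**Proof.** In the normal case take $\mu'=\mu$. A Student distribution is the mixture of $\mathcal N(a,\Sigma/V)$, where $V$ is a chi-square variable divided by its mean. As $\mathbb E\sqrt V\le1$, we may again take $\mu'=\mu$.

An $r$-concave measure with a density has one of the form $f=h^{-b}$, where $b=s-1/r>s$ and $h:\mathbb R^s\to(0,\infty]$ is convex [2]. The sublevel sets of $h$ are convex and have finite volume. Those with interior points are therefore bounded, so $h$ grows at least linearly.

Moreover, $\inf h>0$. Otherwise convexity would give $h(z)\le C\|z-z^0\|$ on an open truncated cone with some vertex $z^0$, and $f$ would not be integrable.

It follows that the convex set $\{f>v\}$ is empty for large $v$ and always lies in a ball of radius $Cv^{-1/b}$. Its symmetric difference with its translate by $e$ thus has volume at most $C'\|e\|v^{-(s-1)/b}$. Integration over $v$ yields $\|f(\cdot-e)-f\|_{L^1}\le C''\|e\|$.

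For the normal mixture $\mu'=\mu*\mathcal N(0,uI)$, both terms in the definition of $\omega(u)$ are now bounded by a multiple of $\sqrt u$. ■

Finally, we state the results from tame geometry used in Theorem 7. They are due to Miller and Speissegger [11], van den Dries ([4], Ch. 4, Th. 1.8), and Hieronymi and Miller [7], respectively.

**Theorem 10** *Let $\mathfrak S$ be a structure.*

*1. If every open subset of $\mathbb R$ in $\mathfrak S$ has finitely many components, then the structure generated by the open sets of $\mathfrak S$ is o-minimal.*

*2. If $\mathfrak S$ is o-minimal and $\emptyset\ne E\in\mathfrak S$, then $\dim(\operatorname{cl}E\setminus E)<\dim E$.*

*3. If $\mathbb Z\notin\mathfrak S$, then topological and Assouad dimension coincide on images of closed sets from $\mathfrak S$ under continuous maps with graph in $\mathfrak S$.*
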